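# SMALL REPRESENTATIONS OF DESCENDING CONDITIONAL INDEPENDENCE RELATIONS

Claude

*Autonomous unpublished manuscript*

Keywords: Conditional independence, Connectedness, Number of values, Matroids, Orthogonal representations, Borsuk–Ulam theorem

## ABSTRACT

Matúš characterized the descending conditional independence relations of $n$ random variables and represented them with doubly exponentially many values. We show that $2n-2$ values per variable always suffice, even for a strictly positive distribution, and that $n$ can be necessary. Representations by linear matroids remain doubly exponential in the worst case. Among descending relations with $t$-wise independence, the worst case needs linearly many values for $t\le(\frac12-\varepsilon)n$ and boundedly many for $t\ge(\frac12+\varepsilon)n$. One additional rule characterizes the descending relations that have two-valued representations. For each $q\ge3$, no finite list of local rules characterizes those that have $q$-valued ones.

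## 1 INTRODUCTION

Throughout, $N$ is a set of $n\ge2$ elements. Unions are often written by juxtaposition, and an element is identified with its singleton. A *relation* on $N$ is a set of triples $(i,j|K)=(j,i|K)$ with $i\ne j$ and $K\subset N-ij$. Every random variable has finitely many values. For a vector $s$ of signs $\pm1$ we put $s^M=\prod_{i\in M}s_i$.

**Definition 1.** *A system $\xi=(\xi_i)_{i\in N}$ represents the relation $\mathcal K=\{(i,j|K);\ \xi_i\perp\xi_j\,|\,\xi_K\}$. If no $\xi_i$ has more than $q$ values, $\mathcal K$ is called $q$-representable. The representation is positive if every combination of values has positive probability.*

Matúš (1992) introduced *DCI-relations* (descending conditional independence relations) by the rules

$$\text{(d)}\qquad (i,j|kL)\in\mathcal K\implies(i,j|L)\in\mathcal K,$$

$$\text{(d1)}\qquad (i,j|kL),\ (i,k|L)\in\mathcal K\implies(i,k|jL)\in\mathcal K,$$

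$$\text{(d2)}\qquad (i,j|kL),\ (i,j|\ell L),\ (k,\ell|ijL)\in\mathcal K\implies(i,j|k\ell L)\in\mathcal K.$$

Rule (d) is also known as downward stability, see Sadeghi (2017). For a family $\mathcal W$ of subsets of $N$ let

$$D(\mathcal W)=\{(i,j|K);\ \text{no } M\in\mathcal W \text{ satisfies } ij\subset M\subset ijK\}.$$

We use three facts from Matúš's paper.

**(M1)** The DCI-relations, the representable relations obeying (d), and the relations $D(\mathcal W)$ form the same class (Section 4 and Theorem 5 there).

**(M2)** Let $\xi$ represent $D(\mathcal W)$ and let $I,J,K$ be disjoint. Then $\xi_I\perp\xi_J\,|\,\xi_K$ if and only if no member of $\mathcal W$ contained in $IJK$ meets both $I$ and $J$ (Proposition 1 there, applied to $D(\mathcal W)$).

**(M3)** A DCI-relation obeys

$$\text{(b)}\qquad (i,j|kL)\in\mathcal K\implies(i,k|jL)\in\mathcal K\ \text{ or }\ (j,k|iL)\in\mathcal K$$

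if and only if it equals $D(\mathcal V)$ for a *C-family* $\mathcal V$. Such a family contains the empty set, the singletons, and the union of any two of its members that intersect (Proposition 4 there, dualized).

The representation behind (M1) comes from binary matroids. It spends a bit of $\xi_i$ on every member of $\mathcal W$ containing $i$, so its bound on the number of values is doubly exponential in $n$. We know of no better published bound. For unrestricted representable relations there is no computable bound, because the implication problem is undecidable (Li (2023)).

The closest earlier work concerns two values. They suffice if only unconditional independences are prescribed (Matúš (1994)). They do not always suffice for ascending relations (Niepert, Van Gucht, Gyssens (2010)). Nor do they for descending ones, because of the weak transitivity of binary variables. Šimeček (2006) showed that the binary representable relations have no finite characterization, and Šimeček (2026) listed them for $n=4$.

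Our aim is to find how many values DCI-relations need. In the worst case the answer lies between $n$ and $2n-2$, and it is exactly $n$ if only one prescribed variable is counted (sections 2, 3). Linear matroids cannot approach this (section 4). The linear lower bound persists when every set of almost half of the variables is independent, and it disappears just above one half (section 5). Finally we ask whether the finite description in (M1) survives when the number of values is fixed. It does for two values and for no larger number (sections 6, 7).

## 2 SEPARATING LABELLINGS

Sets with fewer than two elements do not affect $D(\mathcal W)$. In this section we assume that $\mathcal W$ has no such members.

**Definition 2.** *For $1\le t<n$, a relation is $t$-wise independent if it contains all triples $(i,j|K)$ with $|ijK|\le t$. Let $d(n,t)$ be the least $q$ such that every $t$-wise independent DCI-relation on $N$ is $q$-representable.*

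The relation $D(\mathcal W)$ is $t$-wise independent just when all members of $\mathcal W$ have more than $t$ elements. For $t=1$ this is no restriction, and we write $d(n)=d(n,1)$.

Like Matúš, we realize each member of $\mathcal W$ by a parity. The saving comes from making the parities take turns, so that one sign per variable serves all of them.

**Definition 3.** *A labelling of $\mathcal W$ with $r$ labels assigns a number $c_i(M)\in\{1,\dots,r\}$ to each $M\in\mathcal W$ and $i\in M$. It is separating if any two different intersecting members $L,M$ have a common element $i$ with $c_i(L)\ne c_i(M)$.*

**Proposition 1.** *If $\mathcal W$ has a separating labelling with $r$ labels, then $D(\mathcal W)$ has a positive representation with $2r$ values per variable.*

*Proof:* The values of $\xi_i$ are pairs $(y_i,s_i)$ of a label and a sign. Call $M\in\mathcal W$ *active* if $y_i=c_i(M)$ for all $i\in M$. This condition involves only the labels on $M$. Since the labelling is separating, the active sets are pairwise disjoint for every $y$. Put

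$$p(y,s)=(2r)^{-n}\prod_{M\text{ active}}\left(1+\tfrac12s^M\right).$$

Let $S\subset N$. Fix $y$ and average over the signs outside $S$. By disjointness, this replaces the factor of every active $M\not\subset S$ by $1$. What remains does not depend on the labels outside $S$. The marginal on $S$ is therefore

$$p_S(y_S,s_S)=(2r)^{-|S|}\prod_{M\subset S,\ M\text{ active}}\left(1+\tfrac12s^M\right).\tag{1}$$

The case $S=\emptyset$ shows that the positive function $p$ is a probability distribution.

Let $S=ijK$. Formula (1) expresses $p_S$ as a product with one factor for each $M\in\mathcal W$ contained in $S$, and this factor depends only on the variables in $M$. If $(i,j|K)\in D(\mathcal W)$, no factor involves both $i$ and $j$. Hence $\xi_i\perp\xi_j\,|\,\xi_K$.

Otherwise take $M\in\mathcal W$ with $ij\subset M\subset S$. Fix labels on $S$ that make $M$ active, and fix the signs on $K$. No other active set contains $i$ or $j$. As a function of $(s_i,s_j)$, the marginal is thus proportional to $1\pm\frac12s_is_j$. This $2\times2$ matrix has rank two, so the conditional independence fails. □

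**Theorem 1.** *Every DCI-relation on $N$ has a positive representation with $2n-2$ values per variable. If it is $t$-wise independent, $2(n-t)$ values suffice.*

*Proof:* Write the relation as $D(\mathcal W)$ and identify $N$ with the integers modulo $n$. Let $c_i(M)$ be the least $a\ge1$ with $i+a\in M$. If $|M|>t$, then $c_i(M)\le n-t$.

Suppose that $L$ and $M$ intersect and have equal labels at all common elements. If $i$ is a common element, its successors in $L$ and in $M$ coincide, so this successor is again a common element. Repeating the step runs through all of $L$ and all of $M$, whence $L=M$. The labelling is separating, and Proposition 1 applies. □

One chosen variable can be made smaller at the expense of the others.

**Proposition 2.** *Let $z\in N$. Every DCI-relation on $N$ has a positive representation in which $\xi_z$ has $n$ values and every other variable has $4n-4$ values.*

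*Proof:* Write the relation as $D(\mathcal W)$ and let $N-z=\{1,\dots,n-1\}$, ordered cyclically. For $a\in N-z$ define the Helmert contrast $g_a$ on $\{1,\dots,n\}$ by

$$g_a(x)=0\ \ (x<a),\qquad g_a(a)=1,\qquad g_a(x)=-\frac1{n-a}\ \ (x>a).$$

For $a<a'$, the function $g_a$ is constant on the support of $g_{a'}$. Every nonempty product of distinct contrasts is therefore a multiple of the last one, and has sum zero.

For $i\in M-z$, let $c_i(M)$ record the step from $i$ to the next element of $M-z$, and also whether $z\in M$. This needs at most $2(n-1)$ labels. Give each variable in $N-z$ a label and a sign, and define active sets by the labels on $M-z$. As in Theorem 1, the sets $M-z$ of different active members are disjoint. Let $x$ be the value of $\xi_z$, and take the density

$$\prod_{M\text{ active},\ z\notin M}\left(1+\tfrac12s^M\right)\prod_{M\text{ active},\ z\in M}\left(1+\tfrac12s^{M-z}g_{\min(M-z)}(x)\right)$$

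with respect to the uniform distribution.

Averaging over the signs outside $S$ removes the factors with $M-z\not\subset S$. If $z\notin S$, averaging over $x$ then removes the rest of the second product, because its contrasts are distinct. So the marginal on $S$ again retains exactly the factors with $M\subset S$. In particular the total mass is one, and all triples of $D(\mathcal W)$ hold.

Now let $ij\subset M\subset ijK$ with $M\in\mathcal W$, and make $M$ active. If $z\notin ij$, argue as in Proposition 1, fixing $x$ so that the contrast of $M$ is nonzero when $z\in M$. If $j=z$, fix the signs on $K$. The marginal then has the form $(1\pm\frac12s_ig_a(x))\varphi(x)$ with $\varphi>0$. This matrix has rank two because $g_a$ is not constant. □

## 3 ORTHOGONALITY AND LOWER BOUNDS

The next lemma is the familiar covariance computation behind weak transitivity, stated for any number of values.

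**Lemma 1.** *Let $\xi_z$ have at most $q$ values. To each $A\subset N-z$ such that $\xi_A$ is not independent of $\xi_z$ one can assign a nonzero vector $v_A\in\mathbb R^{q-1}$ so that, for disjoint such sets $A,B$,*

$$\xi_A\perp\xi_B\ \text{ and }\ \xi_A\perp\xi_B\,|\,\xi_z\implies\langle v_A,v_B\rangle=0.$$

*Proof:* Choose an event $E_A$ that is determined by $\xi_A$ and not independent of $\xi_z$. Put $v_A=P(E_A|\xi_z)-P(E_A)$. The centred functions of $\xi_z$, with covariance as scalar product, form a Euclidean space of dimension at most $q-1$. Conditional independence gives

$$\langle v_A,v_B\rangle=P(E_A\cap E_B)-P(E_A)P(E_B),$$

and unconditional independence makes this zero. □

**Theorem 2.** *We have $n\le d(n)\le2n-2$. For $n\ge3$, some DCI-relation on $N$ has no representation whose joint distribution has fewer than $(n/(e\ln n))^n$ atoms.*

*Proof:* Split $N$ into nonempty parts $A$ and $B$, with $|A|=a$. Let $\mathcal W$ consist of all pairs that meet both parts, and let $\xi$ represent $D(\mathcal W)$.

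Take $z\in B$. Every $\xi_i$ with $i\in A$ depends on $\xi_z$. Any two of these variables are independent, both unconditionally and given $\xi_z$. Lemma 1 yields $a$ pairwise orthogonal nonzero vectors, so $\xi_z$ takes at least $a+1$ values with positive probability. The choice $a=n-1$ gives $d(n)\ge n$, and the upper bound is Theorem 1.

By (M2) the variables in $B$ are mutually independent. There are therefore at least $(a+1)^{n-a}$ atoms. For $a=\lfloor n/\ln n\rfloor$ the logarithm of this number is at least

$$(n-n/\ln n)(\ln n-\ln\ln n)\ge n(\ln n-\ln\ln n-1).\qquad\square$$

The example with $a=n-1$ shows that the number $n$ in Proposition 2 is best possible. Theorem 1 uses $(2n-2)^n$ atoms, so the number of atoms needed in the worst case is $n^{(1+o(1))n}$.

## 4 REPRESENTATIONS BY MATROIDS

Matúš's method starts from a matroid whose ground set is partitioned into blocks $E_i$, $i\in N$. Let $h(S)$ be the rank of $\bigcup_{i\in S}E_i$. The *induced relation* consists of the triples $(i,j|K)$ for which

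$$\Delta(i,j|K)=h(iK)+h(jK)-h(K)-h(ijK)$$

vanishes. If the matroid is linear over a finite field $F$, the method represents this relation by variables with $|F|^{h(i)}$ values.

**Theorem 3.** *For $n=2m\ge4$ there is a DCI-relation with a positive four-valued representation such that every partitioned matroid inducing it has $h(i)\ge2^{m-1}$ for all $i$. Linear matroids thus need at least $2^{2^{m-1}}$ values for every variable of this relation.*

*Proof:* Partition $N$ into $m$ cyclically ordered pairs. Let $\mathcal W$ consist of the $2^m$ sets that have exactly one element in each pair. Let $c_i(M)$ say which element of the pair following that of $i$ belongs to $M$. The argument of Theorem 1 shows that this labelling is separating, so Proposition 1 gives four values.

Let a partitioned matroid induce $D(\mathcal W)$. Möbius inversion defines integers $\mu(M)$, zero for $|M|\le1$, by

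$$\sum_{i\in S}h(i)-h(S)=\sum_{M\subset S}\mu(M),\qquad S\subset N.$$

Then $\Delta(i,j|K)=\sum_{ij\subset M\subset ijK}\mu(M)$.

Suppose $|S|\ge2$ and $S\notin\mathcal W$. Some two elements $i,j\in S$ lie together in no member of $\mathcal W$ contained in $S$. Indeed, take one of the $m$ pairs if $S$ contains one, and any two elements otherwise. Then $\Delta(i,j|K)=0$ for all $K\subset S-ij$, and inversion gives $\mu(S)=0$.

For $M\in\mathcal W$ and $ij\subset M$ it follows that $\mu(M)=\Delta(i,j|M-ij)$. This integer is nonzero, and it is nonnegative by submodularity. Therefore

$$h(i)\ge h(i)+h(N-i)-h(N)=\sum_{M\ni i}\mu(M)\ge2^{m-1}.\qquad\square$$

## 5 A THRESHOLD FOR $t$-WISE INDEPENDENCE

The proof of Theorem 2 applies Lemma 1 to many pairwise disjoint sets. Under $t$-wise independence, the sets to which the lemma applies have at least $t$ elements, so at most $n/t$ of them are pairwise disjoint. A topological argument nevertheless keeps the bound linear.

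**Theorem 4.** *Let $0<\varepsilon<\frac12$ and $1\le t<n$.*

*(i) If $t\ge(\frac12+\varepsilon)n$, then $d(n,t)\le2\lceil2^{1/(2\varepsilon)}\rceil$.*

*(ii) There is $c>0$, depending only on $\varepsilon$, such that $d(n,t)\ge cn$ whenever $n$ is sufficiently large and $t\le(\frac12-\varepsilon)n$.*

In (ii) we use the point configuration of Gale's lemma, which Bárány applied to Kneser graphs; see Matoušek (2003). The map in the last step is due to Haviv (2019). The step between them thins out the sets so that Lemma 1 applies to every disjoint pair.

*Proof:* (i) Put $r=\lceil2^{1/(2\varepsilon)}\rceil$, and let all members of $\mathcal W$ have more than $t$ elements. Any two of them share more than $2\varepsilon n$ elements. Label the members one after another. Uniformly random labels on a new member fail to separate it from a given earlier one with probability at most $r^{-2\varepsilon n}\le2^{-n}$. There are fewer than $2^n$ earlier members, so a suitable choice exists. Now apply Proposition 1.

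(ii) Put $\delta=\varepsilon/2$, and fix $0<\gamma\le\delta$ so small that

$$3\gamma\ln(6e/\gamma)<\delta^2/4.\tag{2}$$

Let $m=\lfloor(n-1)/2\rfloor$ and $\nu=\lfloor\gamma m\rfloor$. Choose $z\in N$ and regard $\{1,\dots,2m\}$ as a subset of $N-z$.

*Sets indexed by a sphere.* For $x$ on the unit sphere $\mathbb S^\nu\subset\mathbb R^{\nu+1}$, let $f_x$ be the polynomial of degree at most $\nu$ with coefficient vector $x$. Put

$$H(x)=\{j\in\{1,\dots,2m\};\ (-1)^jf_x(j)>0\}.$$

The sets $H(x)$ and $H(-x)$ are disjoint. At most $\nu$ of the $m$ intervals $[2a-1,2a]$ contain a root of $f_x$. Each of the others has exactly one endpoint in $H(x)$. Hence $|H(x)|\ge(1-\gamma)m\ge m/2$.

Let $\mathcal H$ be the family of all sets $H(x)$. Divide the real line into $4m+1$ cells: the points $1,\dots,2m$ and the complementary open intervals. The set $H(x)$ is determined by the sign of the leading coefficient of $f_x$ and by the number of roots in each cell, counted with multiplicity. Consequently

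$$|\mathcal H|\le2\binom{4m+1+\nu}{\nu}\le2(6e/\gamma)^{\gamma m}.\tag{3}$$

*Thinning.* For each $H\in\mathcal H$, form $A_H\subset H$ by deleting every element with probability $\delta$, all deletions being independent. We claim that for large $n$ some outcome satisfies

$$|A_H|\ge(1-2\delta)|H|\quad\text{for all }H\in\mathcal H,\tag{4}$$

$$A_H\not\subset A_{H'}\cup A_{H''}\quad\text{whenever }H\notin\{H',H''\}.\tag{5}$$

By Hoeffding's inequality, one instance of (4) fails with probability at most $e^{-2\delta^2|H|}\le e^{-\delta^2m}$. In (5), each $j\in H$ lies in $A_H-(A_{H'}\cup A_{H''})$ with probability at least $(1-\delta)\delta^2\ge\delta^2/2$. These events are independent for different $j$, so one instance of (5) fails with probability at most $e^{-\delta^2m/4}$. By (2) and (3),

$$|\mathcal H|\,e^{-\delta^2m}+|\mathcal H|^3e^{-\delta^2m/4}\longrightarrow0,$$

which proves the claim.

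Fix such an outcome and put $\mathcal W=\{zA_H;\ H\in\mathcal H\}$. For large $n$, (4) gives

$$|A_H|\ge(1-\tfrac32\varepsilon)m\ge(\tfrac12-\varepsilon)n\ge t.$$

Thus $D(\mathcal W)$ is $t$-wise independent.

Let $\xi$ represent $D(\mathcal W)$, and let $\xi_z$ have $q$ values. By (M2), each $\xi_{A_H}$ depends on $\xi_z$. Suppose that $A_H$ and $A_{H'}$ are disjoint. By (5), the only members of $\mathcal W$ inside $zA_HA_{H'}$ are $zA_H$ and $zA_{H'}$, and neither meets both sets. Hence $\xi_{A_H}$ and $\xi_{A_{H'}}$ are independent, both unconditionally and given $\xi_z$. Lemma 1 provides nonzero vectors $v_H\in\mathbb R^{q-1}$ that are orthogonal whenever the corresponding sets $A_H$ are disjoint.

*Antipodal points.* Change signs so that the first nonzero coordinate of every $v_H$ is positive. Define the continuous map

$$\Phi(x)=\sum_{H\in\mathcal H}v_H\prod_{j\in A_H}\max\{0,(-1)^jf_x(j)\},\qquad x\in\mathbb S^\nu.$$

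The coefficient of $v_H$ is positive if $A_H\subset H(x)$, and zero otherwise. It is positive for $H=H(x)$, so our choice of signs gives $\Phi(x)\ne0$. Every set contributing to $\Phi(x)$ is disjoint from every set contributing to $\Phi(-x)$. Therefore $\Phi(x)$ and $\Phi(-x)$ are orthogonal, and in particular different.

By the Borsuk–Ulam theorem, every continuous map $\mathbb S^\nu\to\mathbb R^\nu$ identifies two antipodal points. It follows that $q-1>\nu$. Thus $q>\gamma m\ge\gamma n/3$ for large $n$. □

## 6 TWO-VALUED REPRESENTATIONS

For $|R|=1$ the following lemma is weak transitivity. For four binary variables, a weaker conclusion appears as rule 5 of Šimeček (2026). His Example 4 shows that the assumptions for $K=R$ and $K=R-k$ alone are not enough. We allow zero probabilities.

**Lemma 2.** *Let the variables indexed by $R\subset N-ij$ have at most two values, and let $\xi_i\perp\xi_j\,|\,\xi_K$ for all $K\subset R$. Then for every $k\in R$*

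$$\xi_i\perp\xi_k\,|\,\xi_{R-k}\quad\text{or}\quad\xi_j\perp\xi_k\,|\,\xi_{R-k}.$$

*Proof:* Let $\Omega\subset\{0,1\}^R$ be the support of $\xi_R$. By an *edge* we mean two points of $\Omega$ that differ only in coordinate $k$. Suppose that both conclusions fail. Then there are values $\alpha,\beta$ such that each of the functions

$$u(x)=P(\xi_i=\alpha\,|\,\xi_R=x),\qquad v(x)=P(\xi_j=\beta\,|\,\xi_R=x)$$

is nonconstant on some edge. We speak of $u$-edges and $v$-edges.

Let $Q$ be a subcube meeting $\Omega$, obtained by fixing the coordinates in some $K\subset R$. The assumptions for $R$ and for $K$ give

$$E(uv\,|\,Q)=P(\xi_i=\alpha,\ \xi_j=\beta\,|\,Q)=E(u\,|\,Q)\,E(v\,|\,Q).\tag{6}$$

In particular, no edge is both a $u$-edge and a $v$-edge.

Write $[x,y]$ for the smallest subcube containing $x$ and $y$. We first prove an exchange property:

$$\text{for all }x,y\in\Omega\text{ some }w\in\Omega\cap[x,y]\text{ has }u(w)=u(x),\ v(w)=v(y).\tag{7}$$

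Take a counterexample $(x,y)$ with least Hamming distance. Then $u(x)\ne u(y)$ and $v(x)\ne v(y)$. Let $w\in\Omega\cap[x,y]$ be different from $x$ and $y$. Property (7) for $(x,w)$ gives $w'\in\Omega\cap[x,w]$ with $u(w')=u(x)$ and $v(w')=v(w)$. If $w'\ne x$, then (7) holds for $(w',y)$ and gives (7) for $(x,y)$. Hence $w'=x$ and $v(w)=v(x)$. Symmetrically, $u(w)=u(y)$.

On $\Omega\cap[x,y]$, then, $u$ is constant except at $x$, and $v$ is constant except at $y$. Their covariance given $Q=[x,y]$ equals

$$-(u(x)-u(y))\,(v(y)-v(x))\,P(x|Q)\,P(y|Q)\ne0.$$

This contradicts (6) and proves (7).

Let $\pi$ delete coordinate $k$, so that it maps each edge to a point. Choose a $u$-edge $e$ and a $v$-edge $e'$ with $\pi(e)$ and $\pi(e')$ as close as possible. On $e$ the function $v$ has a constant value $v_0$. Consider the points $w\in\Omega$ with

$$\pi(w)\in[\pi(e),\pi(e')],\qquad v(w)\ne v_0.$$

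At least one point of $e'$ is among them. Choose $w$ with $\pi(w)$ nearest to $\pi(e)$. Necessarily $\pi(w)\ne\pi(e)$.

For each of the two points $x\in e$, property (7) gives $w_x\in\Omega\cap[x,w]$ with $u(w_x)=u(x)$ and $v(w_x)=v(w)$. The choice of $w$ forces $\pi(w_x)=\pi(w)$. The two points $w_x$ have different values of $u$, so they form a $u$-edge. Its image $\pi(w)$ is closer to $\pi(e')$ than $\pi(e)$ is, a contradiction. □

**Theorem 5.** *A DCI-relation is $2$-representable if and only if it obeys* (b). *In that case it has a positive two-valued representation.*

*Proof:* Let $\mathcal K$ be a $2$-representable DCI-relation containing $(i,j|kL)$. By (d), Lemma 2 applies with $R=kL$. It gives $(i,k|L)\in\mathcal K$ or $(j,k|L)\in\mathcal K$. Rule (d1) turns these alternatives into those of (b).

For the converse we use a moment parametrization of the kind customary for marginal independence, cf. Drton, Richardson (2008) and Boege, Petrović, Sturmfels (2022). By (M3), $\mathcal K=D(\mathcal V)$ for a C-family $\mathcal V$. The maximal members of $\mathcal V$ inside a nonempty set $S$ partition $S$; call them its *components*. Take a real parameter $\theta_M$ for each $M\in\mathcal V$ with $|M|\ge2$, and put $\theta_M=0$ for singletons. Let $m_S$ be the product of $\theta_C$ over the components $C$ of $S$, with $m_\emptyset=1$. For $\theta$ near zero,

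$$p_\theta(s)=2^{-n}\sum_{S\subset N}m_Ss^S$$

is a positive distribution of signs, with moments $m_S$.

Let $(i,j|K)\in\mathcal K$ and $S=ijK$. The component $C$ of $S$ containing $i$ does not contain $j$. No member of $\mathcal V$ inside $S$ meets both $C$ and $S-C$. Hence $m_{AB}=m_Am_B$ for $A\subset C$ and $B\subset S-C$. This means that $\xi_C\perp\xi_{S-C}$, which implies $\xi_i\perp\xi_j\,|\,\xi_K$.

Let $(i,j|K)\notin\mathcal K$, and take $M\in\mathcal V$ with $ij\subset M\subset ijK$. If $\theta_M=\frac12$ and all other parameters vanish, then $p_\theta=2^{-n}(1+\frac12s^M)$, which violates $(i,j|K)$. One of the $2\times2$ determinants expressing this triple is therefore a nonzero polynomial in $\theta$. Any small $\theta$ outside the zero sets of these finitely many polynomials gives a representation. □

Matúš showed that the DCI-relations obeying (b) correspond to the unconditional independence relations. By Theorem 5, two values suffice for no other DCI-relation.

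## 7 THREE AND MORE VALUES

Let $G=(V,E)$ be a simple graph with $V\ne\emptyset$. Let $o(G)$ be the least dimension of a real Euclidean space in which nonzero vectors can be assigned to the vertices so that adjacent vertices get orthogonal vectors. On $N=Vz$, where $z\notin V$, put

$$\mathcal K_G=\{(i,j|\emptyset),\ (i,j|z);\ ij\in E\}.$$

This is the DCI-relation $D(\mathcal W)$, where $\mathcal W$ contains all subsets of $N$ except $ij$ and $ijz$ for $ij\in E$.

**Proposition 3.** *The relation $\mathcal K_G$ is $q$-representable if and only if $q\ge o(G)+1$.*

*Proof:* Necessity is Lemma 1 applied to singletons.

For sufficiency, regard the vectors as nonzero functions $g_i$ on $\{1,\dots,q\}$ with sum zero. For $x\in\{1,\dots,q\}$ and $s\in\{\pm1\}^V$ put

$$p(x,s)=q^{-1}2^{-|V|}\sum_{S\subset V}m_S(x)s^S.$$

Here $m_\emptyset=1$, $m_i=\tau g_i$, and $m_{ij}=\tau^2g_ig_j$ for $ij\in E$. The number $\tau$ and all remaining values $m_S(x)$ are free parameters. Near zero they give a positive distribution. For $ij\in E$, the identity $m_{ij}=m_im_j$ gives $(i,j|z)$, and the orthogonality of $g_i$ and $g_j$ gives $(i,j|\emptyset)$.

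If $\tau\ne0$, then $(i,z|\emptyset)$ fails. So does $(i,z|j)$ for $ij\in E$, since together with $(i,j|\emptyset)$ it would imply $(i,z|\emptyset)$.

Consider any other triple outside $\mathcal K_G$, and let $M$ be the set of all its elements. The values of $m_{M-z}$ are free. Take this function to be a small nonzero constant if $z\notin M$, and a small nonzero function with sum zero if $z\in M$. Set all other parameters to zero. The marginal on $M$ is then proportional to $1+\prod_{\ell\in M}\varphi_\ell$, where each $\varphi_\ell$ is a nonzero function of the $\ell$-th variable with sum zero. This violates the triple. As in Theorem 5, small parameters outside finitely many proper algebraic sets give a representation. □

**Definition 4.** *For disjoint $S,L\subset N$ with $|S|\ge2$, the relation $\{(i,j|K);\ ijK\subset S,\ (i,j|KL)\in\mathcal K\}$ on $S$ is a minor of $\mathcal K$. It is proper if $S\ne N$. A local rule of order $r$ is a Boolean combination of statements $(i_a,i_b|JL)\in\mathcal K$ with $J\subset\{i_1,\dots,i_r\}$, required for all distinct $i_1,\dots,i_r$ and all sets $L$ of other elements.*

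The rules (d), (d1), (d2) and (b) are local. A relation obeys a local rule of order $r$ just when all its minors on $r$ elements do.

**Theorem 6.** *For every $q\ge3$ there are DCI-relations on arbitrarily large sets that are not $q$-representable, although all their proper minors are $q$-representable DCI-relations. Hence no finite list of local rules characterizes the $q$-representable DCI-relations.*

*Proof:* Form $G$ from an odd cycle and a complete graph on $q-3$ further vertices by adding all edges between them. In $\mathbb R^{q-1}$, the vectors of the complete graph would confine those of the cycle to a plane. There they would alternate between two perpendicular lines, which is impossible on an odd cycle. So $\mathcal K_G$ is not $q$-representable.

Consider the proper minor given by $S$ and $L$. If $L$ meets $V$, the minor is empty. If $L\subset\{z\}$ and $z\notin S$, it consists of the triples $(i,j|\emptyset)$ for the edges inside $S$. In both cases (d), (d1), (d2) and (b) hold vacuously, and Theorem 5 gives two values.

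In the remaining case, $z\in S$ and $L=\emptyset$. The minor is then $\mathcal K_{G'}$ for a proper induced subgraph $G'$. Such a subgraph can be coloured with $q-1$ colours, so $o(G')\le q-1$ and Proposition 3 applies.

Finally, suppose that finitely many local rules hold for all $q$-representable DCI-relations. If the cycle is longer than the order of each rule, then $\mathcal K_G$ obeys them too, because its proper minors do. □

## 8 REMARKS

By Proposition 1 of Matúš (1992), a system representing a DCI-relation also represents the corresponding global relation of triples $(I,J|K)$. Our bounds on the number of values therefore hold for global DCI-relations as well.

We have determined $d(n)$ only within a factor of two. Proposition 2 shows that no single variable can be forced to have more than $n$ values when the others are unrestricted. A better lower bound would have to use a trade-off between several variables. Theorem 4 leaves open the growth of $d(n,t)$ for $t=n/2+o(n)$.
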